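# Optimal robust estimation in Poisson and Gamma models when outliers can also be missing

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62F35, 62C20, 62J12

*Keywords:* Expected influence function; Generalized linear models; Minimax rates; Missing data; Propensity score

## Abstract

The expected influence function of an estimator with missing responses describes outliers that enter the population first and then undergo the missing mechanism. We determine, up to constants, the smallest error attainable under such contamination in Poisson and log–Gamma regression with a bounded parameter. The propensity, the contamination level, the Gamma shape and the covariate law are known. The covariates are Gaussian and independent of the missing mechanism, except for a fixed number of them, which are nondegenerate and, in the Poisson case, bounded. The distribution of the propensity is otherwise arbitrary. For total variation neighbourhoods, the optimal rate is the root of an explicit equation, when this root is at most one, and truncated propensity weights attain it. It can be polynomially larger than the clean rate plus the contamination level, and polynomially smaller than the error of any estimator ignoring the variable that drives missingness. For Huber neighbourhoods, a second equation gives the optimal rate when its root is below a small multiple of $(\log n)^{-1/2}$. The two rates can differ by a factor of order $\sqrt{\log n}$.

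## 1. Introduction

When responses are missing at random, a generalized linear model can be fitted from the complete cases, with or without inverse propensity weights. Bianco, Boente and Rodrigues [5] introduced robust versions of both procedures, called the simplified and the propensity estimators. They also defined the *expected influence function* (EIF), which averages the influence function over the missingness indicator. The EIF of the propensity estimator is free of the missing mechanism, while the simplified estimator is more efficient in the cases that they compare.

The EIF is the derivative associated with a particular contamination model. A fraction $\varepsilon$ of the population is arbitrary, and afterwards each unit, outlying or not, shows its response with the probability assigned to its covariates. Outliers can then concentrate where responses are most often recorded. Propensity weights neutralize this, at a cost in variance. It is natural to ask how accurately the regression parameter can be estimated in this model, and whether either weighting is the right one.

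For complete data and $k$ Gaussian covariates, the optimal rate in linear regression is $\varepsilon+\sqrt{k/n}$, see Gao [12]. It matches the lower bound of Chen et al. [9], which adds a contamination term to the clean rate. Error bounds for generalized linear models are given by Baraud and Chen [3] and Awasthi et al. [2]. Ma et al. [17] obtain minimax rates when the missing mechanism is itself contaminated, and Li et al. [16] study contamination followed by a privacy mechanism. The closest work is that of Chaudhuri et al. [8], where each observation is corrupted with a known probability. Their bounds on the squared error in regression differ by a factor $\sqrt k$. In our problem, the local proportions of outliers are unknown, since an adversary distributes a single budget across the propensity levels.

Under the assumptions of Section 2.1, and when the rates are small in the sense of Section 3, we obtain matching upper and lower bounds for total variation and for Huber neighbourhoods. The constants do not depend on the sample size, the dimension, $\varepsilon$ or the distribution of the propensity. In general, the rate is not the sum of a sampling term and a contamination term.

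Several ingredients are borrowed. Our first estimator combines regression depth [12,19], weighted in [8] and related to the projection estimators of [4], with the familiar truncation of weights [14]. Selecting from a list of candidates with a small reliable sample comes from [7]. Chen et al. [10] bounded the size of such lists through Sudakov's inequality. Diakonikolas et al. [11] matched many contaminated laws through a common envelope and found a $\sqrt{\log}$ gain when the covariates are clean. The main new step is a sequence of list reductions whose errors add up against the adversary's single budget, so that the number of reductions does not affect the constant.

Section 2 introduces the model and the estimators. The minimax results are stated in Section 3 and illustrated in Section 4. Section 5 contains some final comments, and all proofs not given in the text are in the Appendix.

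## 2. Robust inference

### 2.1. The model

Let $v$ collect the always observed variables that drive missingness, and let $p=p(v)\in(0,1]$ be the propensity. The regressors are $\mathbf x=(\mathbf x_0^{\rm T},\mathbf z^{\rm T})^{\rm T}\in\mathbb R^k$, where $\mathbf x_0\in\mathbb R^q$ is a function of $v$ and $1\le q<k$. Let $\mathcal B$ be the closed unit ball of $\mathbb R^k$ and fix $\kappa\in(0,1]$. The clean law $P_{\boldsymbol\beta}$ of $(v,\mathbf x,y)$ satisfies the following assumptions.

**A1.** Given $(v,\mathbf x)$, the response is Poisson, or Gamma with known shape $\tau$, with mean $\exp(\mathbf x^{\rm T}\boldsymbol\beta)$ and $\boldsymbol\beta\in\mathcal B$. In the Poisson case, $\|\mathbf x_0\|\le1/\kappa$.

**A2.** The vector $\mathbf z\sim N(\mathbf 0,\mathbf I_{k-q})$ is independent of $v$.

**A3.** $P(|\mathbf u^{\rm T}\mathbf x_0|\ge\kappa\mid p\ge t)\ge\kappa$ for every unit vector $\mathbf u$ and every $t$ with $P(p\ge t)>0$.

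**Remark 2.1.** Two examples are the following.

(a) In a two-stage study, $v$ labels strata with arbitrary sampling fractions, and $\mathbf x_0\equiv1$ is the intercept.

(b) In the log–Gamma model, $\mathbf x\sim N(\mathbf 0,\mathbf I_k)$ and $p$ is a nondecreasing function of $\mathbf x^{\rm T}\boldsymbol\lambda$. After a rotation, $v=\mathbf x_0=x_1$, and **A3** holds with $\kappa=0.3$.

Let $0<\varepsilon\le1/2$. The contaminated law $F$ of $(v,\mathbf x,y)$ belongs to one of the neighbourhoods
$$
\mathcal F_{\rm H}(\boldsymbol\beta)=\{(1-\varepsilon)P_{\boldsymbol\beta}+\varepsilon Q:\ Q\text{ arbitrary}\},\qquad
\mathcal F_{\rm TV}(\boldsymbol\beta)=\{F:\ \sup_A|F(A)-P_{\boldsymbol\beta}(A)|\le\varepsilon\}.
$$
Given $(v,\mathbf x,y)\sim F$, the indicator $\delta$ is Bernoulli with parameter $p(v)$. We observe $n$ independent copies of $(v,\mathbf x,\delta,\delta y)$. When $Q$ is a point mass, the derivative at $\varepsilon=0$ of a smooth functional of the observed law is the EIF of [5].

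Let $R_{\rm H}$ be the infimum of the numbers $r$ for which some estimator satisfies $P(\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|>r)\le1/4$ for all $\boldsymbol\beta\in\mathcal B$ and $F\in\mathcal F_{\rm H}(\boldsymbol\beta)$. Define $R_{\rm TV}$ analogously. Estimators may use $p$, $\varepsilon$ and the clean covariate law.

Throughout, $\mathbb E$ without a subscript refers to the clean covariate law, and $\pi=\mathbb Ep$. The positive constants $c$ and $C$ depend only on $(q,\kappa,\tau)$, and $\asymp$ denotes equality up to such constants.

### 2.2. The two rates

Consider the increasing concave function $\psi(a)=\min(a,1)\sqrt{1+\log_+a}$. Let $r_{\rm TV}$ and $r_{\rm H}$ be, respectively, the solutions of
$$
r\,\mathbb E\min\Big\{\frac{n\varepsilon r\,p}{k},1\Big\}=\varepsilon,\tag{1}
$$
$$
\min_{1\le d\le k}\ r\,\mathbb E\min\Big\{\psi\Big(\frac{n\varepsilon r\,p}{d}\Big),\sqrt d\Big\}=\varepsilon,\tag{2}
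$$
where $d$ is real. Each left side is continuous and equals $r$ times a positive nondecreasing function of $r$. Hence the roots are unique, and changing a left side by a bounded factor changes its root by at most that factor. When $r_{\rm H}\le1$,
$$
\max\big\{\varepsilon,\sqrt{k/(n\pi)}\big\}\le r_{\rm H}\le r_{\rm TV}\le r_{\rm H}\sqrt{\min(k,1+\log n)}.\tag{3}
$$
The first inequality follows by taking $d=1$ and $d=k$ in (2). The second holds because $\min\{\psi(a/d),\sqrt d\}\ge\min(a/k,1)$, and the third follows by taking $d=k$.

### 2.3. The truncated propensity estimator

In the Poisson model, put $\iota=0$ and $\Lambda(t)=1-\exp(-e^t)$. In the Gamma model, put $\iota=1$ and $\Lambda(t)=P(y_0\ge e^{-t})$, where $y_0$ is Gamma with shape $\tau$ and mean one. In both cases, $\Lambda'>0$, $\Lambda''$ is bounded, and
$$
P_{\mathbf b}(y\ge e^{\iota s}\mid v,\mathbf x)=\Lambda(\mathbf x^{\rm T}\mathbf b-\iota s).\tag{4}
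$$
Define the bounded residual $\xi(y,s)=I\{y\ge e^{\iota s}\}-\Lambda((1-\iota)s)$, and take $t=k/(n\varepsilon r_{\rm TV})$. The *truncated propensity estimator* $\widehat{\boldsymbol\beta}_{\rm T}$ minimizes over $\mathcal B$, up to an error $\varepsilon$, the function
$$
T_n(\mathbf b)=\sup_{\mathbf u}\Big|\frac1n\sum_{i=1}^n\frac{\delta_i}{\max\{p(v_i),t\}}\,\xi(y_i,\mathbf x_i^{\rm T}\mathbf b)\,{\rm sign}(\mathbf x_i^{\rm T}\mathbf u)\Big|.
$$
The weightings of the simplified and propensity estimators correspond to $t\ge1$ and $t=0$.

### 2.4. A sequential estimator

Under Huber contamination, $F\ge(1-\varepsilon)P_{\boldsymbol\beta}$. Many well separated parameters cannot satisfy this inequality at once. The next estimator uses this fact to shorten a list of candidates, starting with the units of high propensity and moving to those of low propensity.

Write $r=r_{\rm H}$ and $a=a(v)=n\varepsilon r\,p(v)$. For real $D,m\ge1$, let
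$$
\mathcal G(D,m)=\frac r\varepsilon\,\mathbb E\min\{\psi(a/D),\sqrt m\}.
$$
Put $D_0=k$, and let $D_{i+1}$ be the smallest $m\ge1$ with $\mathcal G(D_i,m)\ge1/4$. Let $J$ be the first index with $D_J=1$, and set $D_i=\infty$ for $i<0$. Let $\nu$ be the smallest integer with $4^{-\nu}\le\kappa/8$.

For $0\le i<J$, we always write $j=J-i$, $W_i=\mathcal G(D_i,1)$ and $m_i=\lceil D_{i+1}\rceil$. Define weights and levels by
$$
\omega_i(v)=\min(a/D_i,1)\times\begin{cases}I\{a<D_{i-\nu}\}&j\ge2,\\ 1/(4W_i)&j=1,\end{cases}
\qquad
l_i(v)=\min\Big\{m_i,\ 1+\Big\lfloor\tfrac16\log_+\frac a{D_i}\Big\rfloor\Big\}.
$$

A list $\mathbf b_1,\dots,\mathbf b_L$ determines a partition of the sample space into cells $A_1,\dots,A_L$. If $y\ge\exp(\iota\mathbf x^{\rm T}\mathbf b_1)$, the point belongs to $A_h$ for the first $h$ maximizing $\mathbf x^{\rm T}\mathbf b_h$. Otherwise, it belongs to $A_h$ for the first $h$ minimizing $\mathbf x^{\rm T}\mathbf b_h$.

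Choose disjoint blocks of observations of sizes $n_i=\lfloor n/(2j^2)\rfloor$. Start with $\Gamma_0=\mathcal N_0=\mathcal B$ and $\rho_0=0$, and repeat the following steps for $i=0,\dots,J-1$.

- *Step 1.* For $1\le l\le m_i$, consider the subspaces spanned by $\mathbb R^q\times\{\mathbf 0\}$ and at most $4^l$ points of $\mathcal N_i$. When $i=0$, use only the space $\mathbb R^k$. Let $\Phi_l$ consist of the functions $\omega_iI\{l_i=l\}I_A$, where $A$ is a cell of a list of $2^l$ points lying in one of these subspaces.

- *Step 2.* Let $\widehat F\varphi$ be the average of $\delta\varphi/p$ over block $i$. Put $\zeta_i=C_1\varepsilon j^32^{-j}$, with $C_1$ a large constant, and
$$
\Gamma_{i+1}=\{\mathbf b\in\Gamma_i:\ (1-\varepsilon)\mathbb E_{P_{\mathbf b}}\varphi\le\widehat F\varphi+4^{-l}\zeta_i\ \text{ for all } l\text{ and all }\varphi\in\Phi_l\}.
$$

- *Step 3.* Cover $\Gamma_{i+1}$ by at most $2^{m_i}-1$ closed balls with the smallest possible common radius $\rho_{i+1}$. Let $\mathcal N_{i+1}$ be the set of their centres.

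Since $m_{J-1}=1$, the set $\mathcal N_J$ consists of one point, which is the estimator $\widehat{\boldsymbol\beta}_{\rm S}$. If some $\Gamma_i$ is empty, set $\widehat{\boldsymbol\beta}_{\rm S}=\mathbf 0$.

## 3. Minimax results

**Theorem 3.1.** *Assume that **A1**–**A3** hold and that $r_{\rm TV}\le1$. Then $R_{\rm TV}\asymp r_{\rm TV}$, and $\widehat{\boldsymbol\beta}_{\rm T}$ attains this rate.*

**Theorem 3.2.** *Assume that **A1**–**A3** hold. There exists $c_0=c_0(q,\kappa,\tau)>0$ such that, if $r_{\rm H}\sqrt{1+\log n}\le c_0$, then $R_{\rm H}\asymp r_{\rm H}$, and $\widehat{\boldsymbol\beta}_{\rm S}$ attains this rate.*

**Remark 3.1.** Equation (2) describes the cheapest way to hide a $d$-dimensional ball of parameters of radius $r$. Where $a<d$, responses are so rare that the adversary leaves them alone. Elsewhere, it either hides the whole ball, at cost $r\sqrt d$, or hides it up to the resolution of the sample, at cost $r\sqrt{1+\log(a/d)}$. A total variation adversary can also remove mass. It pays only $r$ to hide a ball of any dimension, which gives (1).

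The propensity plays no role in likelihood inference for $\boldsymbol\beta$. The next result, combined with Section 4.1, shows that it cannot be ignored under contamination. A similar phenomenon in semiparametric models is discussed by Robins and Ritov [18].

**Proposition 3.3.** *Assume **A1** and **A2** with $\mathbf x_0\equiv1$, and that $p(v^*)=1$ for some $v^*$. For every estimator based only on $(\mathbf x_i,\delta_i,\delta_iy_i)$, $1\le i\le n$, there exist $\boldsymbol\beta\in\mathcal B$ and $F\in\mathcal F_{\rm H}(\boldsymbol\beta)$ such that $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\ge c\min(1,\varepsilon/\pi)$ with probability at least $1/2$.*

## 4. Examples

### 4.1. Logistic and power-law propensities

Suppose that, for some $K$,
$$
\mathbb E\log_+(p/t)\le K\,P(p\ge t)\qquad\text{whenever }P(p\ge t)\le1/2.\tag{5}
$$
Then $r_{\rm TV}\le\max(2,1+K)\,r_{\rm H}$. To see this, take $t=k/(n\varepsilon r_{\rm H})$. If $P(p\ge t)\le1/2$, use $d=k$ in (2) and $\psi(a)\le\min(a,1)+\log_+a$. Otherwise, the left side of (1) at $r_{\rm H}$ is at least $r_{\rm H}/2\ge\varepsilon/2$. Thus, under (5) and the hypotheses of both theorems, $\widehat{\boldsymbol\beta}_{\rm T}$ is optimal for both neighbourhoods, with constants depending also on $K$.

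In Remark 2.1(b), the logistic propensity $p=\{1+\exp(-\lambda_0-\lambda_1x_1)\}^{-1}$ with $\lambda_1>0$ satisfies (5) with $K=\lambda_1$. Indeed, $\log p$ is $\lambda_1$-Lipschitz in $x_1$, and $\mathbb E(x_1-s)_+\le P(x_1\ge s)$ for $s\ge0$.

In Remark 2.1(a), let $P(p>t)=(p_0/t)^\alpha$ for $p_0\le t<1$, with $0<\alpha<1$. Then (5) holds with $K=1/\alpha$. With constants depending on $\alpha$, we have $\pi\asymp p_0^\alpha$ and $\mathbb E\min(p/t,1)\asymp\min\{1,(p_0/t)^\alpha,\pi/t\}$. Therefore,
$$
r_{\rm H}\asymp r_{\rm TV}\asymp\varepsilon+\sqrt{\frac k{n\pi}}+\varepsilon^{\frac{1-\alpha}{1+\alpha}}\Big(\frac k{np_0}\Big)^{\frac\alpha{1+\alpha}}.
$$

For instance, take $k$ fixed, $\alpha=1/2$, $p_0=n^{-4/5}$ and $\varepsilon=n^{-1/2}$. The optimal rate is $n^{-7/30}$, whereas the first two terms add up to the unattainable rate $n^{-3/10}$. By Proposition 3.3, the simplified estimator has worst-case error at least of order $n^{-1/10}$. For comparison, the asymptotic variance formula of [5] for the propensity estimator formally gives a standard error of order $\{\mathbb E(1/p)/n\}^{1/2}\asymp n^{-1/10}$ as well.

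### 4.2. A design with two strata

In Remark 2.1(a), let $p=p_1$ on a stratum of probability $\theta\le1/2$, and $p=p_0$ elsewhere. Put $N_1=n\theta p_1$, $N_0=np_0$ and $\eta=\varepsilon/\theta$. Then
$$
r_{\rm TV}\asymp\varepsilon+\min\Big\{\sqrt{\frac k{N_0}},\ \eta+\sqrt{\frac k{N_1}}\Big\},
$$
$$
r_{\rm H}\asymp\varepsilon+\min\Big\{\sqrt{\frac k{N_0}},\ \min\Big(\eta,\frac{\sqrt\eta}{N_0^{1/4}}\Big)+\frac\eta{\sqrt{\log(1+N_1\eta^2/k)}}\Big\}.
$$
Indeed, up to constants, (2) requires that each stratum contribute at most $\varepsilon$. For $r>\varepsilon$, the second stratum requires $d\ge N_0r^2$. The first one requires either $r\sqrt d\le\eta$, for which the smallest admissible $d$ is best, or $r\psi(N_1\eta r/d)\le\eta$, for which $d=k$ is best. Solving these inequalities gives $r_{\rm H}$, and $r_{\rm TV}$ is obtained in the same way.

Hence, under Huber contamination, far fewer than $k$ responses from the second stratum can improve the rate. For $\theta=n^{-1/2}$, $p_1=1$, $k\asymp n^{1/4}$, $\eta=1/\log n$ and $N_0=(\log n)^4$, the theorems give $R_{\rm TV}\asymp(\log n)^{-1}$ and $R_{\rm H}\asymp(\log n)^{-3/2}$. So the last inequality in (3) is sharp in order.

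## 5. Concluding remarks

In the contamination model behind the expected influence function, the optimal error depends on the whole distribution of the propensity. Under the hypotheses of Section 3, truncated propensity weights are optimal for total variation neighbourhoods. For Huber neighbourhoods they lose at most the factor in (3), and this loss is removed by the sequential estimator.

The results are statistical, and neither estimator is claimed to be computable in polynomial time. We have not treated an estimated propensity or an unknown $\varepsilon$. Besides, **A3** excludes models having both an intercept and a propensity that is strictly increasing in a Gaussian regressor, because the two columns become nearly collinear where the propensity is largest.

## Appendix

We use four standard facts, and omit routine measurability considerations.

**T1** ([20], Theorems 2.6.7 and 2.14.1). Let $f$ range over a VC-subgraph class of index at most $V_0$ bounded by one, or over the product of two such classes, and let $w$ be a fixed function. The expected supremum of the absolute difference between the mean of $wf$ over $N$ independent observations and its expectation is at most $C\{V_0\,E(w^2)/N\}^{1/2}$.

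**T2** (Sauer's lemma, see [6]). A fixed Boolean combination of $N$ sets from classes of VC dimension at most $V_0\ge1$ yields a class of dimension at most $CV_0N\log(2N)$. A union of $N$ such classes has dimension at most $C(V_0+\log N)$.

**T3.** If $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_L$, $L\ge2$, are at mutual distances at least $\sigma$, then for any constants $t_h$,
$$
P\Big(\max_h|t_h+\mathbf z^{\rm T}(\boldsymbol\gamma_h-\boldsymbol\gamma_1)|\ge c\sigma\sqrt{\log L}\Big)\ge1/2.
$$
For $t_h\equiv0$, this combines Sudakov's inequality with the equivalence of the mean and the median of a Gaussian seminorm ([15], Chapter 3). Anderson's inequality [1] gives the general case.

**T4** (Fano's inequality, see [13]). If $L\ge2$ laws $\mathbb P_h$ give probability at least $3/4$ to respective disjoint events, then $\max_h{\rm KL}(\mathbb P_h,\mathbb P_0)\ge c\log L$ for every law $\mathbb P_0$.

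Call a set $V$ of values of $v$ *large* if $P(V\mid p\ge t)\ge\kappa$ whenever $P(p\ge t)>0$. Integrating over level sets, we get
$$
\mathbb E(gI_V)\ge\kappa\,\mathbb Eg\quad\text{for every nonnegative nondecreasing function }g\text{ of }p.\tag{6}
$$
For a list $\mathbf b_1,\dots,\mathbf b_L$, let $\Delta$ be the maximum minus the minimum over $h$ of $\Lambda(\mathbf x^{\rm T}\mathbf b_h-\iota\mathbf x^{\rm T}\mathbf b_1)$.

**Lemma A.1.** *Let $\sigma>0$, let $m\ge1$ be an integer and let $\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_{2^m}\in\mathbb R^q$. There exist an ordering of these vectors and a large set $V$ with the following property. If $1\le l\le m$ and the points $\mathbf b_h=(\boldsymbol\alpha_h,\boldsymbol\gamma_h)\in\mathcal B$, $h\le2^l$, are at mutual distances at least $\sigma$, then*
$$
\mathbb E(\Delta\mid v)\ge c\min(1,\sigma\sqrt l)\quad\text{for }v\in V.
$$
*When $m=1$, both orderings are valid.*

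**Proof.** Let $c_1=1/(24q)$. Suppose first that two of the vectors are at distance at least $c_1\sigma\sqrt m$, and list them first. The set
$$
V=\{|\mathbf x_0^{\rm T}(\boldsymbol\alpha_2-\boldsymbol\alpha_1)|\ge\kappa\|\boldsymbol\alpha_2-\boldsymbol\alpha_1\|\}
$$
is large by **A3**. For $v\in V$, the symmetry of $\mathbf z$ gives $|\mathbf x^{\rm T}(\mathbf b_2-\mathbf b_1)|\ge\kappa c_1\sigma\sqrt l$ with conditional probability at least $1/2$.

Otherwise, the vectors are covered by at most $(1+8c_1\sqrt m)^q\le2^{m/2}$ balls of radius $\sigma/4$. One ball contains at least $\max(2,2^{m/2})$ of them. List these first, and let $V$ be the whole space. The first $\lceil2^{l/2}\rceil$ vectors $\boldsymbol\gamma_h$ are then at mutual distances at least $\sigma/2$, so **T3** applies given $v$.

In both cases, $\max_h|\mathbf x^{\rm T}(\mathbf b_h-\mathbf b_1)|\ge c\sigma\sqrt l$ with conditional probability at least $1/2$. By **A1** and **A2**, $s=(1-\iota)\mathbf x^{\rm T}\mathbf b_1$ satisfies $|s|\le2+1/\kappa$ with conditional probability at least $0.95$. The arguments of $\Lambda$ in $\Delta$ are $s+\mathbf x^{\rm T}(\mathbf b_h-\mathbf b_1)$, and $\Lambda'$ is bounded below on compact sets. Hence $\Delta\ge c\min(1,\sigma\sqrt l)$ when both events occur. □

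**Proof of the upper bound in Theorem 3.1.** Write $r=r_{\rm TV}$ and $\omega=\min(p/t,1)$, so that $\mathbb E\omega=\varepsilon/r$ by (1). Define
$$
T(\mathbf b)=\sup_{\mathbf u}\big|\mathbb E_{P_{\boldsymbol\beta}}\{\omega\,\xi(y,\mathbf x^{\rm T}\mathbf b)\,{\rm sign}(\mathbf x^{\rm T}\mathbf u)\}\big|.
$$
By (4), $T(\boldsymbol\beta)=0$. Taking $\mathbf u=\boldsymbol\beta-\mathbf b$ gives $T(\mathbf b)\ge\mathbb E(\omega\Delta)$ for the list $(\mathbf b,\boldsymbol\beta)$. From Lemma A.1 and (6), we obtain
$$
T(\mathbf b)\ge c\,(\varepsilon/r)\,\|\mathbf b-\boldsymbol\beta\|,\qquad\mathbf b\in\mathcal B.
$$

Replacing $P_{\boldsymbol\beta}$ by $F$ changes each expectation in $T$ by at most $2\varepsilon$. Since $\xi$ is monotone in its second argument, the functions $\xi(y,\mathbf x^{\rm T}\mathbf b)$ form a VC-subgraph class of index at most $Ck$. The same holds for ${\rm sign}(\mathbf x^{\rm T}\mathbf u)$. Apply **T1** with $w=\delta/\max(p,t)$, for which
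$$
\frac kn\,\mathbb E_Fw^2\le\frac k{nt}\,\mathbb E_F\omega\le\varepsilon r\Big(\frac\varepsilon r+\varepsilon\Big)\le2\varepsilon^2.
$$
By Markov's inequality, $\sup_{\mathbf b}|T_n(\mathbf b)-T(\mathbf b)|\le C\varepsilon$ with probability at least $3/4$. On this event, $T(\widehat{\boldsymbol\beta}_{\rm T})\le C\varepsilon$, so $\|\widehat{\boldsymbol\beta}_{\rm T}-\boldsymbol\beta\|\le Cr$. □

**Proof of the lower bounds in Theorems 3.1 and 3.2.** Let $f_t$ be the density of the response with mean $e^t$. The divergence ${\rm KL}(f_t,f_0)$ equals $te^t-e^t+1$ or $\tau(e^t-1-t)$, so it is at most $Ct^2e^{|t|}$. For $s\ge0$, the function
$$
\bar f_s=f_0+\int_{-s}^s|\partial_tf_t|\,dt
$$
dominates $f_t$ for every $|t|\le s$. Its mass is $1+\chi(s)$, where $\chi(s)\le Cse^s$ because the Fisher information for $t$ is $e^t$ or $\tau$. Also, the total variation distance between $f_t$ and $f_0$ is at most $\chi(|t|)$.

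Let $r$ be the rate under consideration, $a=n\varepsilon rp$ and $\rho=\vartheta r$, with $\vartheta$ a small constant. Given $d\in[1,k]$, put $d'=\min(\lceil d\rceil,k-q)\ge d/(q+1)$, and let $\mathbf z'$ consist of $d'$ coordinates of $\mathbf z$. By volume comparison, there are $2^{d'}$ vectors $\mathbf b_h$ supported on these coordinates, with norms at most $\rho$ and mutual distances at least $\rho/2$.

We construct laws $F_h$ in the neighbourhood of $P_{\mathbf b_h}$, and a law $F_0$, whose observed samples have divergences at most $C\vartheta^2d$. For small $\vartheta$, **T4** then shows that the minimax error is at least $\rho/5$. We use repeatedly the identity $n\rho^2p=\vartheta^2(r/\varepsilon)a$.

*Total variation.* Take $d=k$ and $F_0=P_{\mathbf 0}$. Obtain $F_h$ from $P_{\mathbf b_h}$ by replacing the response density with $f_0$ on $\{a\ge k\}$. By (1), the distance moved is at most $C\rho P(a\ge k)\le C\vartheta\varepsilon\le\varepsilon$. Again by (1), the divergence is at most
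$$
Cn\rho^2\,\mathbb E(pI\{a<k\})\le C\vartheta^2k.
$$

*Huber contamination.* Let $d$ attain the minimum in (2), and put $g=\min\{\psi(a/d),\sqrt d\}$. Then $\mathbb Eg=\varepsilon/r$ and $\rho g\le\rho\sqrt{1+\log n}\le1$. Define
$$
s=\begin{cases}0&a<d,\\ 2\rho g&a\ge d,\ g<\sqrt d,\\ \rho\|\mathbf z'\|&a\ge d,\ g=\sqrt d.\end{cases}
$$
In each case, $\mathbb E\{\chi(s)\mid v\}\le C\rho g$. Hence $\bar\chi=\mathbb E\chi(s)\le C\vartheta\varepsilon\le\varepsilon$.

Write $t_h=\mathbf x^{\rm T}\mathbf b_h$. Put $g_0=\bar f_s$ and
$$
g_h=\bar f_s+(f_{t_h}-f_0)\,I\{|t_h|>s\}.
$$
Then $g_h\ge f_{t_h}$, and all these functions of $y$ have mass $1+\chi(s)$. Let $F_h$, including $h=0$, be the clean covariate law multiplied by $g_h/(1+\bar\chi)$. These are probability laws with a common covariate marginal. For $h\ge1$, we have $F_h\ge(1-\varepsilon)P_{\mathbf b_h}$, so $F_h\in\mathcal F_{\rm H}(\mathbf b_h)$.

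By the log-sum inequality, adding $\bar f_s-f_0\ge0$ to two densities does not increase their divergence. So the divergence between the observed samples is at most
$$
Cn\,\mathbb E\big(p\,t_h^2e^{|t_h|}I\{|t_h|>s\}\big).
$$
Condition on $v$. In the first case of the definition of $s$, the contribution is at most $Cn\rho^2p=C\vartheta^2(r/\varepsilon)dg$. In the second, the Gaussian tail supplies a factor $e^{-g^2}\le d/a$, and the same bound holds because $g\ge1$. In the third, the indicator vanishes. Integrating gives $C\vartheta^2d$. □

We now turn to the sequential estimator, using the notation of Section 2.4.

**Lemma A.2.** *Assume that $r\sqrt{1+\log n}\le1$. Then $J\le1+\log_{16}k$ and*

(a) *$\omega_i\le\min(a/D_i,1)$ and $\sum_i\omega_i\le\nu+3$ for every $v$;*

(b) *$\mathbb E\omega_i+\varepsilon\le C4^{-j}\varepsilon/r$;*

(c) *$\mathbb E(\omega_iI_V\sqrt{l_i})\ge c\,\varepsilon/r$ for every large set $V$.*

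**Proof.** By (2), $\mathcal G(d,d)\ge1$ on $[1,k]$. As a function of $m$, $\mathcal G(D,m)$ is continuous and nondecreasing, and $\mathcal G(D,m)/\sqrt m$ is nonincreasing. Therefore $D_{i+1}\le\max(1,D_i/16)$, which bounds $J$. For $j\ge2$, we have $W_i\le\mathcal G(D_i,D_{i+1})=1/4$, while $W_{J-1}\ge1/4$.

We claim that
$$
W_i\sqrt{D_{i+2}}\le1/4\qquad\text{for }j\ge3.\tag{7}
$$
Let $L=\log(D_i/D_{i+1})\ge\log16$. If $a/D_{i+1}\ge e^{2L}$, then $\psi^2(a/D_{i+1})\le2\psi^2(a/D_i)$. Otherwise, $\psi^2(a/D_{i+1})\le3L$. Thus
$$
1\le\mathcal G(D_{i+1},D_{i+1})\le\sqrt2\,\mathcal G(D_i,D_{i+1})+\mathcal G(D_{i+1},3L)\le\frac{\sqrt2}4+\sqrt3\,\mathcal G(D_{i+1},L).
$$
It follows that $\mathcal G(D_{i+1},L)>1/4$, so $D_{i+2}\le L$. The function $a\mapsto\min\{\psi(a/D_{i+1}),\sqrt{D_{i+2}}\}$ is concave and nondecreasing, vanishes at zero, and equals $\sqrt{D_{i+2}}$ at $a=D_i$. Hence it dominates $\sqrt{D_{i+2}}\min(a/D_i,1)$. Since $\mathcal G(D_{i+1},D_{i+2})=1/4$, this proves (7).

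(a) The first bound uses only $W_{J-1}\ge1/4$. Among the terms with $j\ge2$, those with $D_i>a$ add up to at most $16/15$, and at most $\nu$ others are nonzero. The last term is at most one.

(b) For $j\ge3$, we have $D_{i+2}\ge16^{j-3}$, so (7) gives $W_i\le4^{2-j}$. This also holds for $j=2$. Moreover, $1\le\mathcal G(D_i,D_i)\le W_i\sqrt{1+\log n}$, so $r\le W_i$. Thus $\mathbb E\omega_i+\varepsilon\le2W_i\varepsilon/r$ for $j\ge2$. For $j=1$, use $\mathbb E\omega_i=\varepsilon/(4r)$ and $r\le1$.

(c) For $j=1$, apply (6). For $j\ge2$, put $g=\min\{\psi(a/D_i),\sqrt{D_{i+1}}\}$. By (6), $(r/\varepsilon)\mathbb E(gI_V)\ge\kappa/4$. The set $\{a\ge D_{i-\nu}\}$ is empty if $i<\nu$. Otherwise, by (7), its contribution is at most
$$
W_{i-\nu}\sqrt{D_{i+1}}\le4^{1-\nu}\,W_{i-\nu}\sqrt{D_{i-\nu+2}}\le4^{-\nu}\le\kappa/8.
$$
Outside this set, $g\le\omega_i\sqrt{7l_i}$, which gives (c). □

**Proof of the upper bound in Theorem 3.2.** Let $F=(1-\varepsilon)P_{\boldsymbol\beta}+\varepsilon Q$. By (3), $n\ge k/c_0^2$. For small $c_0$, this gives $n\ge2J^2$, so $n_i\ge n/(4j^2)$.

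*Sampling error.* Condition on the blocks preceding block $i$. For $i\ge1$, Step 1 uses at most $2^{(D_i+1)4^l}$ subspaces, each of dimension at most $q+4^l$. A cell is a Boolean combination of at most $2^{l+1}$ half-spaces in $(\mathbf x,\log y)$ with coefficients in such a subspace. By **T2**, the cells form a class of VC dimension at most $CD_i16^l$. This also holds for $i=0$, since $D_0=k$.

On $\{l_i=l\}$, we have $\omega_i/p\le(n\varepsilon r/D_i)e^{-6(l-1)}$. Also, $\mathbb E_F\omega_i\le\mathbb E\omega_i+\varepsilon$. Hence **T1** and Lemma A.2(b) show that the conditional expectation of $\sup_{\varphi\in\Phi_l}|\widehat F\varphi-\mathbb E_F\varphi|$ is at most
$$
C\,4^le^{-3l}\,j\,2^{-j}\varepsilon.
$$
Since $16<e^3$, Markov's inequality shows that, for $C_1$ large,
$$
|\widehat F\varphi-\mathbb E_F\varphi|\le4^{-l}\zeta_i\quad\text{for all }l\text{ and all }\varphi\in\Phi_l,
$$
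except with probability $1/(8j^2)$. With probability at least $3/4$, this holds at every stage, and we work on that event. Then $\boldsymbol\beta$ belongs to every $\Gamma_i$, and
$$
(1-\varepsilon)\mathbb E_{P_{\mathbf b}}\varphi\le\mathbb E_F\varphi+2\cdot4^{-l}\zeta_i\qquad\text{for }\mathbf b\in\Gamma_{i+1},\ \varphi\in\Phi_l.\tag{8}
$$

*Few separated points survive.* Define the seminorm
$$
|\mathbf u|_i=\sup\{|\mathbf u^{\rm T}(\mathbf g-\mathbf g')|/\|\mathbf g-\mathbf g'\|:\ \mathbf g\ne\mathbf g'\in\mathcal N_i\},
$$
which is zero if $\mathcal N_i$ is a single point. For a large constant $C_2$, put
$$
\sigma_i=C_2\{r\,\mathbb E_Q\omega_i+r\,j^32^{-j}+\rho_i^24^{-j}\},
$$
and assume for now that $\sigma_i\sqrt{1+\log n}\le1$. We show that $\Gamma_{i+1}$ does not contain $2^{m_i}$ points $\mathbf b_h$ at mutual $|\cdot|_i$-distances greater than $\sigma_i$.

Suppose that it does. Apply Lemma A.1 to their first $q$ coordinates, to order them and obtain $V$. Fix $l\le m_i$ and consider the first $2^l$ points. For each pair, select two points of $\mathcal N_i$ witnessing its separation. For each point, select a nearest point of $\mathcal N_i$. These are at most $4^l$ points, so they lie in one of the subspaces of Step 1. Let $\Pi$ be the orthogonal projection onto it, and put $\widetilde{\mathbf b}_h=\Pi\mathbf b_h$.

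The points $\widetilde{\mathbf b}_h$ lie in $\mathcal B$, have the same first $q$ coordinates as the $\mathbf b_h$, and are at mutual Euclidean distances at least $\sigma_i$. Besides, $\|\mathbf b_h-\widetilde{\mathbf b}_h\|\le\rho_i$. Let $A_{l,h}$ and $\Delta_l$ be the cells and the range associated with the projected list.

Given $(v,\Pi\mathbf x)$, the variable $\mathbf x^{\rm T}(\mathbf b_h-\widetilde{\mathbf b}_h)$ is centred normal with variance at most $\rho_i^2$. By (4) and the boundedness of $\Lambda''$,
$$
\big|P_{\mathbf b_h}\{y\ge\exp(\iota\mathbf x^{\rm T}\widetilde{\mathbf b}_1)\mid v,\Pi\mathbf x\}-\Lambda(\mathbf x^{\rm T}\widetilde{\mathbf b}_h-\iota\mathbf x^{\rm T}\widetilde{\mathbf b}_1)\big|\le C\rho_i^2.
$$
Given $(v,\Pi\mathbf x)$, only the cells of the maximizing and minimizing indices can occur. Therefore,
$$
\sum_{h\le2^l}P_{\mathbf b_h}(A_{l,h}\mid v,\Pi\mathbf x)\ge1+\Delta_l-C\rho_i^2.
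$$

Put $\varphi_{l,h}=\omega_iI\{l_i=l\}I_{A_{l,h}}$, so that $\sum_{l,h}\varphi_{l,h}=\omega_i$. Since $l_i\le1+\log n$, we have $\sigma_i\sqrt{l_i}\le1$. Lemmas A.1 and A.2 now give
$$
\sum_{l,h}\mathbb E_{P_{\mathbf b_h}}\varphi_{l,h}\ge\mathbb E\omega_i+\frac\varepsilon r\big(c\,\sigma_i-C\rho_i^24^{-j}\big).
$$
On the other hand, summing (8) gives
$$
(1-\varepsilon)\sum_{l,h}\mathbb E_{P_{\mathbf b_h}}\varphi_{l,h}\le(1-\varepsilon)\mathbb E\omega_i+\varepsilon\,\mathbb E_Q\omega_i+2\zeta_i.
$$
As $\varepsilon\le1/2$, these inequalities are incompatible when $C_2$ is large.

*The covering radius.* By taking a maximal separated subset, we cover $\Gamma_{i+1}$ with at most $2^{m_i}-1$ compact subsets of $|\cdot|_i$-diameter at most $2\sigma_i$. We bound the Euclidean radius of each one by an argument of the kind used to prove Kirszbraun's theorem.

The centre of the smallest ball containing a compact set is a convex combination of points of the set lying on the boundary of the ball. Hence the squared radius equals $\frac12E\|\mathbf b-\mathbf b'\|^2$, for two independent copies of a finitely supported random point of the set. Write $\mathbf b=\mathbf g+\mathbf e$ and $\mathbf b'=\mathbf g'+\mathbf e'$, where $\mathbf g,\mathbf g'$ are nearest points of $\mathcal N_i$. Then
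$$
\|\mathbf b-\mathbf b'\|^2=\|\mathbf e-\mathbf e'\|^2+2(\mathbf b-\mathbf b')^{\rm T}(\mathbf g-\mathbf g')-\|\mathbf g-\mathbf g'\|^2\le\|\mathbf e-\mathbf e'\|^2+4\sigma_i^2.
$$
Since $\frac12E\|\mathbf e-\mathbf e'\|^2\le E\|\mathbf e\|^2\le\rho_i^2$, we conclude that
$$
\rho_{i+1}^2\le\rho_i^2+2\sigma_i^2.\tag{9}
$$

*Adding the stages.* By Lemma A.2(a), $\sum_i\mathbb E_Q\omega_i\le\nu+3$. This is where the single contamination budget is used. Let
$$
B=C_2\Big\{\nu+3+\sum_{j\ge1}(j^32^{-j}+4^{-j})\Big\},
$$
and take $c_0\le\min\{1/B,1/(2B^2)\}$. If $\rho_0^2,\dots,\rho_i^2\le r$, then $\sigma_0+\dots+\sigma_i\le Br$. In particular, the provisional assumption on $\sigma_0,\dots,\sigma_i$ holds, and (9) yields $\rho_{i+1}^2\le2B^2r^2\le r$. By induction,
$$
\|\widehat{\boldsymbol\beta}_{\rm S}-\boldsymbol\beta\|\le\rho_J\le\sqrt2\,B\,r.\qquad\square
$$

**Proof of Proposition 3.3.** Let $P'_{\mathbf b}$ be the clean law of $(\mathbf x,y)$. Choose $\mathbf b$ with zero intercept and $\|\mathbf b\|=c\min(1,\varepsilon/\pi)$. For small $c$, the bound on $\chi$ shows that the total variation distance between $P'_{\mathbf 0}$ and $P'_{\mathbf b}$ is at most $\varepsilon/\pi$. As in [9], the positive and negative parts of $P'_{\mathbf b}-P'_{\mathbf 0}$ then provide probability laws $Q_{\mathbf 0}$ and $Q_{\mathbf b}$ such that
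$$
(1-\varepsilon)\pi P'_{\mathbf 0}+\varepsilon Q_{\mathbf 0}=(1-\varepsilon)\pi P'_{\mathbf b}+\varepsilon Q_{\mathbf b}.
$$
Place all the outliers at $v=v^*$. The two sides are the sub-probability laws of the complete cases under the two parameters. The incomplete cases are clean, and their law does not depend on the parameter. Thus $(\mathbf x,\delta,\delta y)$ has the same law in both situations, and in one of them the error is at least $\|\mathbf b\|/2$ with probability at least $1/2$. □
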